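\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Lip}{\mathrm{Lip}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}

\begin{document}
\title{Optimal oracle inequalities for density estimation\\ at every arithmetical rate of $\tau$-mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the marginal density $s\in L^2$ of a stationary sequence whose $\tau$-mixing coefficients satisfy $\tau_k\le(1+k)^{-(1+\theta)}$. Lerasle proved an oracle inequality in expectation for $\theta>5$. We prove one in probability, with leading constant one, for every $\theta>-1$, so the coefficients need not be summable. A model of dimension $D$ costs $D/n$ if $\theta>1/2$, $D^{3/(2+2\theta)}/n$ if $0<\theta<1/2$, and $(D^3/n^{2+2\theta})^{1/(2+\theta)}$ if $\theta<0$. No estimator can improve on these orders. We also determine the minimax rates over Besov balls for all $\theta>-1$, up to logarithms on the boundaries between three zones. In one zone, the rates in probability and in expectation may differ, and adaptation to the smoothness costs exactly a factor $\log\log n$ in the sample size.
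\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be taken from a strictly stationary sequence with values in $[0,1]$, whose marginal law $P$ has a square integrable density $s$. Let $(S_m)$ be nested linear spaces with dimensions $D_m$, and let $s_m$ be the projection of $s$ on $S_m$. An oracle inequality bounds the loss of one estimator by $\|s-s_m\|^2+\pen(m)$ for all $m$ at once. With independent data, Birg\'e \& Massart \cite{BM97} obtained $\pen(m)$ of order $D_m/n$. Comte \& Merlev\`ede \cite{CM02} did the same for $\beta$-mixing data.

The coefficients $\tau_k$ of Dedecker \& Prieur \cite{DP05} cover many processes that are not $\beta$-mixing. Under the condition $\tau_k\le(1+k)^{-(1+\theta)}$ with $\theta>5$, Lerasle \cite[Theorem 4.1]{Le09} showed that a penalized wavelet estimator satisfies
\begin{equation}\label{ler}
\E\|\tilde s-s\|^2\le(1+\epsilon_n)\inf_{D_m\ge c_0(\log n)^{\gamma_1}}\Big\{\|s-s_m\|^2+K\frac{D_m}{n}\Big\},
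\end{equation}
where $\epsilon_n\to0$ and $K$ depends on the mixing coefficients. He deduced the rate $n^{-2\alpha/(2\alpha+1)}$ over Besov balls. For bounded $s$, he also indicated a version with an extra remainder when $\theta>3$. In \cite{Le11} he obtained sharp inequalities with a data-driven penalty, again for $\theta>5$.

The adaptive results of Gannaz \& Wintenberger \cite{GW10} and of Ammous, Dedecker \& Duval \cite{ADD} for weak dependence coefficients assume exponential or subexponential decay. Dedecker \& Merlev\`ede \cite{DM17} allow slow decay of the related coefficients $\tilde\beta_k$ and give upper bounds for non-adaptive estimators. They recover the independent rate when $\sum\tilde\beta_k<\infty$, which the usual comparison $\tilde\beta_k\lesssim\tau_k^{1/3}$ ensures for $\theta>2$. In Gaussian regression with long memory, penalties that are not linear in the dimension were found by Caron, Dedecker \& Michel \cite{CDM}.

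We remove the restriction on $\theta$ and identify the term that must replace $D_m/n$ when mixing is slow. The inequality holds in probability, a form obtained in \cite{Le09,Le11} only under $\beta$-mixing, and $s$ may be unbounded. The main tool bounds the wavelet coefficients of a difference of two measures by their Wasserstein distance (Lemma \ref{transport}). The matching lower bounds come from hidden Markov chains that move a little mass over a short distance for a long time. To our knowledge, the nonlinear penalties, the resulting minimax rates and these lower bounds are new.

Several ingredients are borrowed. We use the multivariate median of means of Lugosi \& Mendelson \cite{LM19}. Medians of means were combined with coupling, and with $\ell_1$-penalized density estimation, by Lerasle \& Oliveira \cite{LO11}. Thresholding whole resolution levels goes back to \cite{KPT}, and our shrinkage argument to Donoho \cite{Do95}. The dyadic martingale decomposition is in the spirit of Peligrad \& Utev \cite{PU05}.

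Section 2 introduces the framework and the estimator. Section 3 contains the oracle inequality and its optimality, and Section 4 the minimax results. The proofs are in Section 5. They rest on general lemmas which are proved in the Appendix.

\section{Preliminaries}
\subsection{Notation}
The norm and inner product of $L^2(\R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\nu t=\int t\,d\nu$, and $P_N$ is the empirical measure of $X_1,\dots,X_N$. For probability measures on $[0,1]$ with distribution functions $F_Q,F_{Q'}$, let
$$W(Q,Q')=\sup_{\Lip(t)\le1}(Q-Q')t=\|F_Q-F_{Q'}\|_1 .$$
The letters $L,c$ and the symbols $\lesssim,\asymp$ refer to positive constants that may change between occurrences. They depend only on the wavelet basis and on the parameters of the class of processes considered.

\subsection{The measure of dependence}
Let $\F_i=\sigma(X_p,\,p\le i)$. Following \cite{DP05}, set
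$$\tau_k=\sup_{l\ge1}\ \sup_{k\le i_1<\dots<i_l}\ \frac1l\,\E\sup_t\big|\E[t(X_{i_1},\dots,X_{i_l})\mid\F_0]-\E\,t(X_{i_1},\dots,X_{i_l})\big|,$$
where $t$ ranges over the functions that are $1$-Lipschitz for the $\ell_1$ norm. For $\theta>-1$, our assumption is
$$\textbf{[AR]}\qquad \tau_k\le(1+k)^{-a}\quad\text{for all }k\ge1,\qquad\text{where }a=1+\theta.$$
We keep the notation $a=1+\theta$ throughout. For $M\ge2$, $\PP(\theta,M)$ is the set of laws of strictly stationary $[0,1]$-valued sequences that satisfy [AR] and have a marginal density with $\|s\|\le M$.

\medskip\noindent\textbf{Coupling.} Given an integer $B\le n/2$, put $N=\lfloor n/(2B)\rfloor$ and
$$I_\ell=\{2(\ell-1)N+1,\dots,(2\ell-1)N\},\qquad \ell=1,\dots,B.$$
On an enlarged probability space there are independent vectors $(X_i^*)_{i\in I_\ell}$, $\ell\le B$, each distributed as $(X_1,\dots,X_N)$, such that
\begin{equation}\label{coupling}
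\E\,W_\ell\le\tau_N,\qquad\text{where } W_\ell=\frac1N\sum_{i\in I_\ell}|X_i-X_i^*|.
\end{equation}
See \cite[Section 7.1]{DP05} and Claim 1 in the proof of \cite[Theorem 4.1]{Le09}.

\subsection{Collection of models}
We use the wavelet spaces of \cite{Le09}. Let $\phi,\psi$ be the compactly supported scaling function and wavelet of an $r$-regular multiresolution analysis, $r\ge1$. They are Lipschitz and supported in $[-A,A]$ for some integer $A$. Moreover $\sum_l\phi(\cdot-l)=1$, and $\psi$ is orthogonal to the polynomials of degree less than $r$. The functions $\psi_{0,l}=\sqrt2\,\phi(2\cdot-l)$ and $\psi_{j,l}=2^{j/2}\psi(2^j\cdot-l)$, for $j\ge1$ and $l\in\Z$, form an orthonormal basis of $L^2(\R)$.

Let $H_j$ be spanned by the $\psi_{j,l}$ that do not vanish identically on $[0,1]$. The models are
$$S_m=H_0\oplus\dots\oplus H_m,\qquad 0\le m\le J_n=\lfloor\log_2n\rfloor,$$
and $D_m=\dim S_m\asymp2^m$. The supports at a given level have bounded overlap, so
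\begin{equation}\label{wav}
\|t\|_\infty\le L2^{j/2}\|t\|,\qquad \Lip(t)\le L_02^{3j/2}\|t\|\qquad(t\in H_j).
\end{equation}
For a signed measure $\nu$ on $[0,1]$, let $\Pi_j\nu=\sum_l(\nu\psi_{j,l})\psi_{j,l}$. We put $g_j=\Pi_jP$, so that $s_m=\sum_{j\le m}g_j$.

For the lower bounds we fix a $C^\infty$ density $f$ supported in $[0,1]$, with $f\le2$ everywhere and $f\ge1$ on $[1/4,3/4]$. Its projections satisfy $\|f-f_m\|\lesssim2^{-mr}$.

\subsection{The estimator}
Each level $j\le J_n$ has two parameters: an odd integer $B_j\le n/2$ and a threshold $\lambda_j>0$. Form the blocks $I_\ell$ with $B=B_j$, and let $P^{(\ell)}$ be the empirical measure of block $\ell$. Let $\hat g_j$ be the minimizer of smallest norm of the convex function
$$d_j(g)=\sup_{t\in H_j,\ \|t\|\le1}\big|\operatorname{median}_\ell\big(P^{(\ell)}t\big)-\langle g,t\rangle\big|,\qquad g\in H_j.$$
For $B_j=1$ this is $\Pi_jP_{\lfloor n/2\rfloor}$. Now put
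$$\tilde g_j=\arg\min_{g\in H_j}\big\{\|g-\hat g_j\|^2+2\lambda_j\|g\|\big\}=\big(1-\lambda_j/\|\hat g_j\|\big)_+\,\hat g_j .$$
The estimator $\tilde s$ is the projection of $\sum_{j\le J_n}\tilde g_j$ on the ball $\{\|t\|\le M\}$. When $\|s\|\le M$, this last step does not increase the loss, and it ensures $\|\tilde s-s\|\le2M$.

Let $\Omega_j=\{\|\hat g_j-g_j\|\le\lambda_j\}$. The point $\tilde g_j$ is the projection of $0$ on the ball with centre $\hat g_j$ and radius $\lambda_j$. On $\Omega_j$ this ball contains $g_j$. Since projections are $1$-Lipschitz,
\begin{equation}\label{shrink}
\|\tilde g_j-g_j\|\le\lambda_j+\|\hat g_j-g_j\|\ \text{ always},\qquad \|\tilde g_j-g_j\|\le\|g_j\|\ \text{ on }\Omega_j .
\end{equation}
Using the first bound for $j\le m$ and the second for $j>m$, we get, on $\bigcap_{j\le J_n}\Omega_j$,
\begin{equation}\label{det}
\|\tilde s-s\|^2\le\min_{m\le J_n}\Big\{\|s-s_m\|^2+4\sum_{j\le m}\lambda_j^2\Big\}.
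\end{equation}

\section{Results for $\tau$-mixing sequences}
\subsection{The oracle inequality}
Define
$$v_n(D)=\begin{cases}
D/n&\text{if }\theta\ge1/2,\\[2pt]
D^{3/(2+2\theta)}/n&\text{if }0\le\theta\le1/2,\\[2pt]
\big(D^3/n^{2+2\theta}\big)^{1/(2+\theta)}&\text{if }-1<\theta\le0.
\end{cases}$$
Let $\mathcal L_n=(\log n)^3$ if $\theta\in\{0,1/2\}$, and $\mathcal L_n=1$ otherwise.

\begin{theo}\label{main}
Let $\theta>-1$, $M\ge2$ and $\delta\in(0,1)$. There are constants $K,n_0$ and a choice of $(B_j,\lambda_j)$ for each $n\ge n_0$, all determined by $\theta,M,\delta$ and the basis, such that, for every law in $\PP(\theta,M)$,
\begin{equation}\label{oracle}
\p\Big(\|\tilde s-s\|^2\le\min_{m\le J_n}\big\{\|s-s_m\|^2+K\mathcal L_n\,v_n(D_m)\big\}\Big)\ge1-\delta .
\end{equation}
If $0<\gamma<\theta-1/2$, one can also take $\delta=n^{-\gamma}$, with $K,n_0$ depending on $\gamma$ in place of $\delta$. The minimum is then restricted to $D_m\ge(\log n)^{\gamma_1}$, where $\gamma_1=4(1+\theta)/(2\theta-1)$.
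\end{theo}

\noindent\textbf{Remark.} For $\theta>3/2$, take $\gamma=1$ and use $\|\tilde s-s\|\le2M$. This gives (\ref{ler}) with $\epsilon_n=0$ and a different $K$. We do not claim that $3/2$ is optimal for this consequence. Also, $\tau_k\le\beta_k$ for variables in $[0,1]$. For wavelet models, the deviation probability $n^{-\theta/2}$ (up to logarithms) of \cite[Theorem 3.1]{Le09}, where $\theta>2$, can therefore be replaced by $n^{-\gamma}$ for any $\gamma<\theta-1/2$.

\medskip\noindent\textbf{Remark.} The estimator is not the one of \cite{Le09}, and we have not tried to optimize $K$. As in \cite{Le09}, the tuning uses prior information on the process, here $\theta$ and $M$. It also uses the level $\delta$.

\subsection{Optimality of the penalty}
\begin{theo}\label{lower}
Let $\theta>-1$. There are $c>0$ and $m_0$ with the following property. For every $n$, every $m$ with $m_0\le m\le J_n$ and every estimator $\hat s$, some law in $\PP(\theta,2)$ satisfies $\|s-s_m\|\le\|f-f_m\|$ and
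$$\p\big(\|\hat s-s\|^2\ge c\min\{1,v_n(D_m)\}\big)\ge1/4 .$$
\end{theo}

\noindent\textbf{Remark.} Suppose that an estimator satisfies $\|\hat s-s\|^2\le C\|s-s_m\|^2+\pen(m)$ with probability greater than $3/4$ throughout $\PP(\theta,2)$. Then
$$\pen(m)\ge c\min\{1,v_n(D_m)\}-LCD_m^{-2r}.$$
The last term is the bias of a fixed smooth function. It is negligible, for instance, as soon as $D_m\gg n^{1/(2r+1)}$. Thus $v_n$ has the best possible order, even for an estimator that targets a single model. In particular, a penalty $KD_m/n$ with $K$ uniform over the class is impossible for $\theta<1/2$.

\section{Minimax results}
\subsection{Besov balls}
For $t\in L^2(\R)$ let $\|t\|_{\alpha,2,\infty}=\sup_j2^{j\alpha}(\sum_l\langle t,\psi_{j,l}\rangle^2)^{1/2}$. Fix a radius $R\ge2\|f\|_{r,2,\infty}$; this condition is used only in the lower bounds. For $0<\alpha<r$, let $\PP_\alpha$ be the set of laws of strictly stationary $[0,1]$-valued sequences satisfying [AR] and $\|s\|_{\alpha,2,\infty}\le R$. On this class $\|s\|\lesssim1$ and $\|s-s_m\|\lesssim2^{-m\alpha}$. Define
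$$\theta_c(\alpha)=\frac{(1-2\alpha)_+}{4\alpha+2},\qquad
\rho=\rho(\alpha)=\min\Big\{\frac{2\alpha}{2\alpha+1},\ \frac{4a\alpha}{2\alpha+3+a(2\alpha-1)_+}\Big\}.$$
There are three zones.
\begin{center}
\begin{tabular}{c|l|l}
Zone&Parameters&Exponent $\rho$\\\hline
I&$\theta>\theta_c(\alpha)$&$2\alpha/(2\alpha+1)$\\
II&$\theta<\theta_c(\alpha)$, $\alpha<1/2$&$4a\alpha/(2\alpha+3)$\\
III&$\theta<0$, $\alpha>1/2$&$4a\alpha/(2\alpha+3+a(2\alpha-1))$
\end{tabular}
\end{center}
The remaining pairs $(\alpha,\theta)$ form the \emph{boundary}.

\subsection{Minimax rates of convergence}
\begin{prop}\label{rates}
Let $0<\alpha<r$ and $\theta>-1$, with $(\alpha,\theta)$ off the boundary. For $n$ large,
$$\inf_{\hat s}\sup_{\PP_\alpha}\E\|\hat s-s\|^2\asymp n^{-\min\{\rho,\,1+\theta\}} .$$
Moreover, there are $c>0$ and, for each $\delta>0$, a constant $K_\delta$ such that
$$\inf_{\hat s}\sup_{\PP_\alpha}\p\big(\|\hat s-s\|^2>K_\delta n^{-\rho}\big)\le\delta,\qquad
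\inf_{\hat s}\sup_{\PP_\alpha}\p\big(\|\hat s-s\|^2\ge cn^{-\rho}\big)\ge\frac14 .$$
On the boundary, the lower bounds still hold, and the upper bounds hold with an extra factor $(\log n)^3$.
\end{prop}

\noindent\textbf{Remark.} The rate in expectation is slower than the rate in probability when $\rho>1+\theta$, that is, when $\theta<0$ and $\alpha>1/2+1/|\theta|$.

\subsection{Adaptation}
Let $\tilde n=n/\log\log n$.
\begin{prop}\label{adapt}
\emph{(i)} Fix $\theta>-1$, $\delta\in(0,1)$ and a compact set $\mathcal A\subset(0,r)$ containing no boundary value of $\alpha$. Put $r_n(\alpha)=n^{-\rho(\alpha)}$ in zones I and II, and $r_n(\alpha)=\tilde n^{-\rho(\alpha)}$ in zone III. There are a constant $K'$ and a choice of $(B_j,\lambda_j)$ such that, for $n$ large,
$$\sup_{\alpha\in\mathcal A}\sup_{\PP_\alpha}\p\big(\|\tilde s-s\|^2>K'r_n(\alpha)\big)\le\delta .$$
\emph{(ii)} Let $-1<\theta<0$ and $1/2<\alpha'<\alpha''<r$. There is $c>0$ such that, for $n$ large,
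$$\inf_{\hat s}\sup_{\alpha\in[\alpha',\alpha'']}\sup_{\PP_\alpha}\p\big(\|\hat s-s\|^2\ge c\,\tilde n^{-\rho(\alpha)}\big)\ge\frac14 .$$
\end{prop}

\noindent\textbf{Remark.} At a fixed level $\delta<1/4$, not knowing $\alpha$ therefore costs nothing in zones I and II. In zone III it amounts to dividing the sample size by $\log\log n$.

\section{Proofs}
The lemmas of the Appendix do not depend on this section. They involve the error on one block, $\xi=\Pi_j(P_N-P)$, through
$$e_{j,N}=\E\|\xi\|,\qquad \sigma_{j,N}^2=\E\|\xi\|^2,\qquad w_{j,N}^2=\sup_{t\in H_j,\,\|t\|\le1}\E\langle\xi,t\rangle^2 .$$
Note that $e_{j,N}\le\sigma_{j,N}$. In the lower bounds we write $\psi_j=\psi_{j,2^{j-1}}$. For $j$ large it is supported in $[1/4,3/4]$.

\subsection{Proofs of the minimax results}
\begin{proof}[Proof of Proposition \ref{rates}]
\textbf{Upper bounds.} By Lemmas \ref{besov} and \ref{moments},
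\begin{equation}\label{ezones}
e_{j,N}^2\lesssim\begin{cases}
2^j/N&\text{in zone I},\\
2^jN^{-a(4\alpha+2)/(2\alpha+3)}&\text{in zone II},\\
2^{j(3-a)/(1+a)}N^{-2a/(1+a)}&\text{in zone III}.
\end{cases}
\end{equation}
For $\alpha=1/2$ in zone I, we apply Lemma \ref{besov} with a slightly smaller $\alpha$. On the boundary, Lemma \ref{besov}, (\ref{z}) and (\ref{sig}) give $e_{j,N}^2\lesssim2^jN^{-\min(a,1)}\log^3(2N)$.

Take $B_j=9$ for all $j$, so that $N\asymp n$, and take $2^m\asymp n^{\rho/(2\alpha)}$. Then $\|s-s_m\|^2\lesssim n^{-\rho}$ and $\sum_{j\le m}e_{j,N}^2\lesssim n^{-\rho}$, the latter with a factor $(\log n)^3$ on the boundary. Let $\check g_j$ be the projection of $\hat g_j$ on the centred ball of radius $R2^{-j\alpha}$, and let $\check s=\sum_{j\le m}\check g_j$. With the notation of Lemma \ref{mom},
$$\|\check g_j-g_j\|\le Z_j+L\min\{2^{3j/2}\bar W,\,2^{-j\alpha}\}.$$
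Summing the two geometric series,
$$\|\check s-s\|^2\lesssim n^{-\rho}+\sum_{j\le m}Z_j^2+\bar W^{p},\qquad p=\frac{4\alpha}{2\alpha+3}.$$
We have $\E Z_j^2\lesssim e_{j,N}^2$, $\E\bar W\lesssim n^{-a}$ and $ap\ge\rho$. Markov's inequality, applied to $\sum Z_j^2$ and to $\bar W$, gives the bound in probability. Since $\bar W\le1$, we also have $\E\bar W^p\lesssim n^{-a\min(p,1)}$, which gives the bound in expectation.

\medskip\noindent\textbf{Lower bounds.} Lemma \ref{iid} with $2^m\asymp n^{1/(2\alpha+1)}$ gives the order $n^{-2\alpha/(2\alpha+1)}$ in probability. The other two orders come from Lemma \ref{two}. Below, $c$ is a sufficiently small constant.

Let $\alpha\le1/2$. Fix a compactly supported $C^\infty$ function $\zeta\ge|\psi|$, and put $\zeta_j=2^{j/2}\zeta(2^j\cdot-2^{j-1})$. The coefficients of $\zeta_j$ at level $i$ have $\ell_2$ norm at most $\|\zeta\|$. For $i>j$, Taylor's formula and the vanishing moments of $\psi$ improve this to $L2^{-(i-j)r}$. Hence $\|\zeta_j\|_{\alpha,2,\infty}\lesssim2^{j\alpha}$. Take
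$$2^j\asymp n^{2a/(2\alpha+3)},\quad u=c2^{-j\alpha},\quad h=\frac{f+2u\zeta_j}{1+2u\int\zeta_j},\quad k=n,\quad\pi=\frac12 .$$
Then $h\ge u|\psi_j|$, the densities $h_p$ lie in the Besov ball, and (\ref{budget}) holds. Lemma \ref{two} gives the order $u^2\asymp n^{-4a\alpha/(2\alpha+3)}$.

In zone III, take
$$2^j\asymp n^{\rho/(2\alpha)},\quad u=c2^{-j/2},\quad h=f,\quad k=n2^{-j(\alpha-1/2)},\quad\pi=\frac k{2n}.$$
The value of $\rho$ gives $k^{1+a}\asymp4^jn$. Hence $1\le k\le n$ and $\pi u2^{-3j/2}\asymp ck^{-a}$, so (\ref{budget}) holds. For $p\le2\pi$ we have $pu\le c2^{-j\alpha}$, so $h_p$ lies in the ball. Lemma \ref{two} gives the order $u^2(k/n)^2\asymp n^{-\rho}$.

It remains to obtain the order $n^{-a}$ in expectation. Fix a large $j$ and a small $u$, both independent of $n$, and take $h=f$, $k=n$, $\pi=n^{-a}/2$. The laws $\p_\pi$ and $\p_1$ of Lemma \ref{two} belong to $\PP_\alpha$. Under $\p_\pi$, the hidden chain equals $1$ at all times $1,\dots,n$ with probability at least $\pi(1-1/n)^{n-1}\ge\pi/e$. Given this event, the sample has the same law as under $\p_1$. Therefore
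\[\E_\pi\|\hat s-h_\pi\|^2+\E_1\|\hat s-h_1\|^2\ge\frac{\pi}{2e}\|h_\pi-h_1\|^2\gtrsim n^{-a}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{adapt}]
\textbf{(i)} Choose $M$ bounding $\|s\|$ on all the balls. The part of $\mathcal A$ in each zone is compact, so the constants below are uniform in $\alpha$. In zone I, since the balls are nested, condition (\ref{Tb}) holds with a single $b<a$.

Let $d_n=n^{a-\min(a,1)/2}$. Call a level \emph{low} if $2^j\le d_n$, and \emph{high} otherwise. Put
$$u_j^2=\frac{2^j+\log n}{n}\ \text{ if }a\ge1,\qquad u_j^2=2^{j(3-a)/(1+a)}\tilde n^{-2a/(1+a)}\ \text{ if }a<1.$$
At low levels, let $B_j=B$ be the smallest odd integer above $64\log\log n$, so that $N\asymp\tilde n$, and let $\lambda_j=K(u_j+2^{3j/2}\tilde n^{-a})$. At high levels, let $B_j=1$ and $\lambda_j=K2^{3j/2}n^{-a}$. The constant $K$ will be large.

\emph{Zones I and III.} At a low level, $\p(Z_j>Lu_j)\le e^{-B/32}\le(\log n)^{-2}$. In zone I, this follows from (\ref{momb}) and Lemma \ref{moments}(i), because $B2^{(1-\kappa)j}\le2^j+B^{1/\kappa}\lesssim2^j+\log n$. In zone III, it follows from (\ref{moma}) with $y=32e_{j,N}$ and from (\ref{ezones}). The variable $\bar W$ is the same at all low levels, and $\E\bar W\lesssim\tilde n^{-a}$. Hence all the low $\Omega_j$ hold with probability at least $1-L/K-o(1)$.

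At a high level, Lemma \ref{moments}(i) in zone I, or Lemma \ref{moments}(ii) with $b=1$ in zone III, gives $\E\|\hat g_j-g_j\|\lesssim2^{j/2}n^{-\min(a,1)/2}$. Thus $\p(\Omega_j^c)\lesssim d_n2^{-j}/K$, and these probabilities sum to at most $L/K$.

So (\ref{det}) holds with probability at least $1-\delta$. Use it with $2^{-2m\alpha}\asymp r_n(\alpha)$. The strict inequalities defining the zones give $2^m\le n^{-c}d_n$, so all the levels $j\le m$ are low. Moreover $\sum_{j\le m}u_j^2\lesssim r_n(\alpha)$ and $2^{3m}\tilde n^{-2a}\lesssim r_n(\alpha)$. The result follows.

\emph{Zone II.} Take $2^m\asymp n^{2a/(2\alpha+3)}$. Now $2^m\ge n^cd_n$, and $2^{3m/2}n^{-a}\asymp2^{-m\alpha}\asymp n^{-\rho/2}$. By (\ref{ezones}), at high levels,
$$\E\|\hat g_j-g_j\|\lesssim2^{j/2+m}n^{-a}.$$
Hence $\sum_{j>m}\p(\Omega_j^c)\le L/K$. By Lemma \ref{mom}, the same moment bound holds at low levels with an extra factor $(\log\log n)^a$. Also $\sum_{j\text{ low}}\lambda_j\lesssim K(\log n)^2d_n^{3/2}n^{-a}$. Since $d_n\le n^{-c}2^m$, the logarithmic factors are absorbed, and
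$$\sum_{j\le m}\big(\lambda_j+\E\|\hat g_j-g_j\|\big)\lesssim Kn^{-\rho/2}.$$
On $\bigcap_{j>m}\Omega_j$, (\ref{shrink}) gives $\|\tilde s-s\|\le\|s-s_m\|+\sum_{j\le m}(\lambda_j+\|\hat g_j-g_j\|)$. We conclude by Markov's inequality.

\medskip\noindent\textbf{(ii)} We average alternatives over many scales, as Spokoiny \cite{Sp96} does in adaptive testing. The map $\alpha\mapsto\rho(\alpha)/(2\alpha)$ is continuous and strictly decreasing. Let $\mathcal J$ be the set of $j$ such that $2^j=\tilde n^{\rho(\alpha_j)/(2\alpha_j)}$ for some $\alpha_j\in[\alpha',\alpha'']$. Then $|\mathcal J|\asymp\log n$. For $j\in\mathcal J$, put
$$\pi_j=2^{-j(\alpha_j-1/2)},\qquad k_j=4\tilde n\pi_j,\qquad\chi_j=c2^{-j/2}\psi_{j,2^{j-1}+4A}.$$
For $n$ large, $\pi_j\le1/2$ and the $\chi_j$ have disjoint supports in $[1/4,3/4]$. For $c$ small, $|\chi_j|\le1$. The value of $\rho$ gives $\pi_j^{1+a}\tilde n^a=4^j$. Hence $k_j=4(4^j\tilde n)^{1/(1+a)}$ is a geometric sequence, and $\pi_j4^{-j}=(k_j/4)^{-a}$.

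Let $\p$ be the law built in Lemma \ref{chain} from $h=f-\sum_j\pi_j\chi_j$ and the triples $(\chi_j,k_j,\pi_j)$. Its marginal density is $f$. For $c$ small,
$$\tau_i\le Lc\sum_jk_j^{-a}e^{-i/k_j}\le(1+i)^{-a},$$
so $\p\in\PP_{\alpha''}$. Let $\p^j$ be obtained by replacing the chain $Y^j$ by $0$. It also satisfies [AR]. Its marginal density $f-\pi_j\chi_j$ is at distance $c2^{-j\alpha_j}=c\,\tilde n^{-\rho(\alpha_j)/2}$ from $f$, and $\p^j\in\PP_{\alpha_j}$.

Under $\p$, the events $E_j=\{Y_1^j=\dots=Y_n^j=0\}$ are independent, with probabilities
$$p_j=(1-\pi_j)\Big(1-\frac1{4\tilde n}\Big)^{n-1}\ge\frac1{2\sqrt{\log n}} .$$
The sample has the same law under $\p^j$ and under $\p(\cdot\mid E_j)$. The variable $|\mathcal J|^{-1}\sum_j\mathbf 1_{E_j}/p_j$ has mean $1$ and variance at most $2\sqrt{\log n}/|\mathcal J|$, which tends to $0$. Therefore $|\mathcal J|^{-1}\sum_j\p^j(G)=\p(G)+o(1)$, uniformly over events $G$ depending on the sample.

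Take $G=\{\|\hat s-f\|<\frac c2\tilde n^{-\rho(\alpha'')/2}\}$. If $\p(G^c)\ge1/4$, we are done. Otherwise $\p^j(G)\ge1/4$ for some $j$. Since $\rho$ is increasing, on $G$ we have $\|\hat s-(f-\pi_j\chi_j)\|\ge\frac c2\tilde n^{-\rho(\alpha_j)/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
By (\ref{det}), we need thresholds of the right order for which all the events $\Omega_j$ hold together. There are about $\log n$ levels, and the union bound must not cost a factor growing with $n$. For $\theta>1/2$, we use that the variance in any one direction is much smaller than the total variance. For $\theta<1/2$, we use that a density in $L^2$ cannot be least favourable at many levels at once.

\medskip\noindent\textbf{Claim 1.} \emph{Let $a>3/2$, $\kappa=(2a-3)/(4a)$ and $\delta_j=\delta/(4(j+1)^2)$. Let $B_j$ be the smallest odd integer above $32\log(1/\delta_j)$, assume $B_j\le n/2$, and put}
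$$\lambda_j^2=L\Big\{\frac{2^j+B_j2^{(1-\kappa)j}}n+\frac{2^{3j}}{\delta_j^2}\Big(\frac{B_j}n\Big)^{2a}\Big\}.$$
\emph{For a suitable $L$, which does not depend on $\delta$, we have $\p(\bigcap_j\Omega_j)\ge1-\delta$.}

\begin{proof}
Condition (\ref{Tb}) holds with $b=3/2$. Apply Lemma \ref{mom} at level $j$ with $B=B_j$, so that $N\ge n/(4B_j)$. By (\ref{momb}) and Lemma \ref{moments}(i), we have $Z_j^2\lesssim(2^j+B_j2^{(1-\kappa)j})/n$ with probability at least $1-\delta_j$. By Markov's inequality, $\bar W\le N^{-a}/\delta_j$ with probability at least $1-\delta_j$. Hence $\p(\Omega_j^c)\le2\delta_j$, and $\sum_j2\delta_j\le\delta$.
\end{proof}

\noindent\textbf{Claim 2.} \emph{Let $a\le3/2$. There are an odd integer $B$, depending only on $a$, and a constant $K_1$ such that $\p(\bigcap_j\Omega_j)\ge1-\delta$ when $B_j=B$ and}
$$\lambda_j=K_1\Big(\sqrt{\mathcal L_nv_n(2^j)}+2^{3j/2}n^{-a}\Big).$$

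\begin{proof}
Here $N\asymp n$, and the variable $\bar W$ of Lemma \ref{mom} is the same at all levels. With probability at least $1-\delta/2$, it is at most $Ln^{-a}/\delta$. It remains to control the $Z_j$.

Suppose first that $a\notin\{1,3/2\}$. Let $\eta_j=2^{-j/2}x_j$, with $x_j$ as in Lemma \ref{levels}, so that $\sum_j\eta_j^2\le4M^2$. Parts (iii) and (iv) of Lemma \ref{moments} read
$$e_{j,N}^2\lesssim\eta_j^{\varepsilon}\,v_n(2^j),\qquad\text{where }\varepsilon=\frac3a-2\ \text{ if }a>1,\quad\varepsilon=\frac{2a}{1+a}\ \text{ if }a<1 .$$
In both cases $\varepsilon>0$. Choose $B\ge16/\varepsilon$. By (\ref{moma}),
$$\sum_j\p\Big(Z_j>K_1\sqrt{v_n(2^j)}\Big)\le\Big(\frac L{K_1}\Big)^{B/4}\sum_j\eta_j^{\varepsilon B/8}\le\Big(\frac L{K_1}\Big)^{B/4}(2M)^{\varepsilon B/8}.$$
This is at most $\delta/2$ for $K_1$ large.

If $a\in\{1,3/2\}$, Lemma \ref{moments} and $x_j\le2M2^{j/2}$ give $e_{j,N}^2\lesssim v_n(2^j)\log^2n$. Take $B=9$. By (\ref{moma}),
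$$\p\Big(Z_j>K_1\sqrt{\mathcal L_nv_n(2^j)}\Big)\lesssim\big(K_1\sqrt{\log n}\big)^{-9/4},$$
and we sum over the $J_n+1$ levels.
\end{proof}

\noindent\textbf{Conclusion of the proof.} Let $a>3/2$. Suppose that $\delta$ is fixed, or that $\delta=n^{-\gamma}$ with $\gamma<a-3/2$. In both cases $B_j=O(\log n)$. Since $2^j\le n$, the last term of $\lambda_j^2$ in Claim 1 is $O(2^j/n)$. For fixed $\delta$, the sequence $B_j2^{-\kappa j}$ is bounded, so $\sum_{j\le m}\lambda_j^2=O(2^m/n)$. For $\delta=n^{-\gamma}$, this sum is $O((2^m+2^{(1-\kappa)m}\log n)/n)$. This is $O(2^m/n)$ when $D_m\ge(\log n)^{1/\kappa}$, and $1/\kappa=\gamma_1$. We conclude by (\ref{det}).

Let $a\le3/2$. If $v_n(2^m)\le1$, then for $j\le m$,
$$2^{3j}n^{-2a}=v_n(2^j)^{\max(2a,\,1+a)}\le v_n(2^j).$$
Hence $\sum_{j\le m}\lambda_j^2\lesssim K_1^2\mathcal L_nv_n(D_m)$, and (\ref{det}) gives the required bound for this $m$. If $v_n(2^m)>1$, the bound follows from $\|\tilde s-s\|^2\le4M^2$. \hfill$\square$

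\subsection{Proof of Theorem \ref{lower}}
For $a\ge3/2$, the result is Lemma \ref{iid}. For $a<3/2$, we need a density with a peak of width $2^{-m}$ and height of order $2^{m/2}$ that adds no bias. Some care is required because $\phi$ changes sign.

\medskip\noindent\textbf{Claim.} \emph{There is $u_0>0$ such that, for $m$ large, some density $h$ on $[0,1]$ satisfies $h\ge u_0|\psi_m|$, $\|h\|\le3/2$ and $h\in\mu f+S_m$ with $0<\mu\le1$.}

\begin{proof}
Since $\sum_l\phi(y-l)=1$, for $\varepsilon>0$ small and all $y\in\R$,
$$\Big|\sum_le^{-\varepsilon|l|}\phi(y-l)-e^{-\varepsilon|y|}\Big|\le(2A+1)\|\phi\|_\infty(e^{\varepsilon A}-1)e^{-\varepsilon|y|}\le\tfrac12e^{-\varepsilon|y|}.$$
Fix such an $\varepsilon$ and put
$$\zeta(x)=2^{m/2}\sum_{|l|\le2^{m-3}}e^{-\varepsilon|l|}\phi(2^mx-2^{m-1}-l).$$
For $m$ large, $\zeta$ is supported in $[1/4,3/4]$ and belongs to $S_m$. Moreover $\|\zeta\|\le L$ and $0\le\int\zeta\le1$. The omitted terms $|l|>2^{m-3}$ contribute at most $L2^{m/2}\exp(-\varepsilon2^{m-3})$ at any point, and they vanish on the support of $\psi_m$. Thus $\zeta\ge-1$ everywhere, and $\zeta\ge2^{m/2}e^{-\varepsilon A}/2$ on that support. Since $\|f\|\le\sqrt2$, the function $h=(f+c\zeta)/(1+c\int\zeta)$ is suitable for a small constant $c$.
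\end{proof}

\noindent\textbf{Conclusion of the proof.} Apply Lemma \ref{two} with this $h$, with $j=m$ and with a small constant $u\le\min(u_0,1/2)$. All the densities $h_p$ have norm at most $2$ and lie within $\|f-f_m\|$ of $S_m$.

If $1\le a<3/2$, take $\pi=1/2$ and $k=\min\{n,2^{3m/(2a)}\}$. If $a<1$, take $k=\min\{n,(n2^{3m/2})^{1/(1+a)}\}$ and $\pi=k/(2n)$. In both cases $\pi2^{-3m/2}\le k^{-a}$, so (\ref{budget}) holds, and
$$\frac{\pi k}n=\frac12\min\{1,v_n(2^m)\}.$$
Lemma \ref{two} gives the result. \hfill$\square$

\section{Appendix}
In Sections 6.1 to 6.3, the law of the process belongs to $\PP(\theta,M)$.

\subsection{Transport inequalities}
Let $T(x)=\int s\mathbf 1_{\{s>x\}}$. This function is nonincreasing and right-continuous. It satisfies $1-x\le T(x)\le\min\{1,\|s\|^2/x\}$ and $\int_0^\infty T=\|s\|^2$.

\begin{lemma}\label{transport}
For every probability measure $Q$ on $[0,1]$, every $j\ge0$ and every $x>0$,
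\begin{align}
\|\Pi_j(Q-P)\|&\le L_02^{3j/2}W(Q,P),\label{t1}\\
\|\Pi_j(Q-P)\|^2&\le L2^j\big\{xW(Q,P)+T(x)^2\big\}.\label{t2}
\end{align}
\end{lemma}
\begin{proof}
The first bound follows from (\ref{wav}) by duality. Both sides of the second are continuous in $Q$ for $W$, so we may assume that $Q$ has a density $q$. Put
$$G=F_Q-F_P,\qquad H=G|G|,\qquad\Delta=\int|G|\,s .$$
The function $H$ is absolutely continuous and vanishes outside $(0,1)$. Its derivative satisfies $H'=2|G|(q-s)\ge-2|G|s$. Since $\int H'=0$, it follows that
$$\int|H'|\le4\Delta,\qquad\|G\|_\infty^2=\|H\|_\infty\le2\Delta .$$
Let $I_{j,l}$ be the smallest interval containing the support of $\psi_{j,l}$, and let $y\in I_{j,l}$. Integration by parts gives $(Q-P)\psi_{j,l}=-\int(G-G(y))\psi_{j,l}'$. We have $\|\psi'_{j,l}\|_1\lesssim2^{j/2}$, and $(v-v')^2\le2\big|v|v|-v'|v'|\big|$ for all real $v,v'$. Hence
$$\big((Q-P)\psi_{j,l}\big)^2\lesssim2^j\int_{I_{j,l}}|H'| .$$
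Summing over $l$ gives $\|\Pi_j(Q-P)\|^2\lesssim2^j\Delta$. Finally, splitting the integral according to whether $s\le x$,
\[\Delta\le xW(Q,P)+\sqrt{2\Delta}\,T(x)\le xW(Q,P)+\Delta/2+T(x)^2.\qedhere\]
\end{proof}

\begin{lemma}\label{levels}
Let $x_j=\inf\{x>0:T(x)\le x2^{-j}\}$. Then $1/2\le x_j\le2^j$,
$$\sum_{j\ge0}2^{-j}x_j^2\le4\|s\|^2\qquad\text{and}\qquad\|\Pi_j(Q-P)\|^2\le L2^jx_jW(Q,P).$$
\end{lemma}
\begin{proof}
The bounds on $x_j$ follow from $1-x\le T(x)\le1$. Fix $x>0$. Each $j$ with $x<x_j$ satisfies $x2^{-j}<T(x)$, so the sum of $x2^{-j}$ over these $j$ is at most $2T(x)$. Therefore
$$\sum_j2^{-j}x_j^2=2\int_0^\infty\sum_{j:\,x<x_j}x2^{-j}\,dx\le4\int_0^\infty T=4\|s\|^2 .$$
By right-continuity, $T(x_j)\le x_j2^{-j}$. Write $W=W(Q,P)$. Lemma \ref{transport} gives
$$\|\Pi_j(Q-P)\|^2\lesssim2^jx_jW+\min\{2^{3j}W^2,\,2^{-j}x_j^2\}.$$
The minimum is at most the geometric mean of its two arguments, which is $2^jx_jW$.
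\end{proof}

For $b\in[1,3/2]$, consider the condition
\begin{equation}\label{Tb}
\omega(w):=\inf_{x>0}\{xw+T(x)^2\}\le Lw^{1/b}\qquad(0<w\le1).
\end{equation}
Taking $x=w^{-1/3}$ shows that it always holds with $b=3/2$.

\begin{lemma}\label{besov}
Let $\|s\|_{\alpha,2,\infty}\le R$. If $\alpha\ne1/2$, then (\ref{Tb}) holds with $b=1+\theta_c(\alpha)$. If $\alpha=1/2$, then $\omega(w)\lesssim w\log(2/w)$. If $\alpha>1/2$, then also $\sup_jx_j\lesssim1$.
\end{lemma}
\begin{proof}
By (\ref{wav}), $\|s_m\|_\infty\le x/2$ for $x=L\sum_{j\le m}2^{j(1/2-\alpha)}$. If $\alpha>1/2$, it follows that $\|s\|_\infty\lesssim1$. Since $T(\|s\|_\infty)=0$, both claims follow in this case.

Let $\alpha\le1/2$. On $\{s>x\}$ we have $s\le s^2/x\le4(s-s_m)^2/x$, so $T(x)\lesssim2^{-2m\alpha}/x$. Choose $m$ with $2^{-m(\alpha+3/2)}\asymp w$. For $\alpha<1/2$, we have $x\asymp2^{m(1/2-\alpha)}$, and
$$xw+T(x)^2\lesssim2^{-m(2\alpha+1)}\asymp w^{(4\alpha+2)/(2\alpha+3)} .$$
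For $\alpha=1/2$, we have $x\asymp m+1\asymp\log(2/w)$ and $T(x)^2\lesssim w$.
\end{proof}

\subsection{Moment inequalities}
Let $Q_k$ be the conditional law of $X_k$ given $\F_0$, and let $z_{j,k}^2=\E\|\Pi_j(Q_k-P)\|^2$. Since $\E W(Q_k,P)\le\tau_k\le k^{-a}$, Lemmas \ref{transport} and \ref{levels} give
\begin{equation}\label{z}
z_{j,k}^2\lesssim2^j\min\{\omega(k^{-a}),\,x_jk^{-a}\}.
\end{equation}

\begin{lemma}
Let $q$ be a power of $2$. With sums running over $k\in\{1,2,4,\dots\}$,
\begin{align}
e_{j,N}&\lesssim N^{-1/2}\Big(2^{j/2}+\sum_{k<q}\sqrt k\,z_{j,k}\Big)+2^{3j/2}q^{-a},\label{e}\\
\sigma_{j,N}&\lesssim N^{-1/2}\Big(2^{j/2}+\sum_{k<2N}\sqrt k\,z_{j,k}\Big),\label{sig}\\
w_{j,N}&\lesssim N^{-1/2}\Big(2^{j/4}+\sum_{k<2N}\sqrt k\,\min\{z_{j,k},2^{j/4}\}\Big).\label{w}
\end{align}
\end{lemma}
\begin{proof}
Let $U_i=\Pi_j(\delta_{X_i}-P)$ and $U_{i,k}=\E(U_i\mid\F_{i-k})$. Then $\|U_i\|\lesssim2^{j/2}$, $\E\|U_{i,k}\|^2=z_{j,k}^2$ and
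$$U_i=(U_i-U_{i,1})+\sum_{k<q}(U_{i,k}-U_{i,2k})+U_{i,q}.$$
We sum over $1\le i\le N$. The first terms are martingale differences, so their sum has $L^2$ norm at most $L\sqrt{N2^j}$.

The variable $U_{i,k}-U_{i,2k}$ is $\F_{i-k}$-measurable, is centred given $\F_{i-2k}$, and has second moment at most $z_{j,k}^2$. These variables are therefore orthogonal within each residue class of $i$ modulo $k$. By the triangle and Cauchy--Schwarz inequalities over the $k$ classes, their sum has $L^2$ norm at most $\sqrt{kN}\,z_{j,k}$.

For (\ref{e}), use $\E\|U_{i,q}\|\le L_02^{3j/2}\tau_q$, which follows from (\ref{t1}). For (\ref{sig}), take $N\le q<2N$. The sum of the $U_{i,q}$ then has $L^2$ norm at most $Nz_{j,q}\le\sqrt{qN}z_{j,q}$.

For (\ref{w}), apply the proof of (\ref{sig}) to the real variables $\langle U_i,t\rangle$, where $t\in H_j$ and $\|t\|\le1$. The second moments of $\langle U_i,t\rangle$ and $\langle U_{i,k},t\rangle$ are at most $Pt^2\le\|t\|_\infty\|s\|\lesssim2^{j/2}$. The latter is also at most $z_{j,k}^2$.
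\end{proof}

\begin{lemma}\label{moments}
\begin{enumerate}
\item[(i)] If (\ref{Tb}) holds and $a>b$, then $\sigma_{j,N}^2\lesssim2^j/N$ and $w_{j,N}^2\lesssim2^{(1-\kappa)j}/N$, where $\kappa=(a-b)/(2a)$.
\item[(ii)] If (\ref{Tb}) holds and $a<b$, then $\sigma_{j,N}^2\lesssim2^jN^{-a/b}$. If $a=b$, then $\sigma_{j,N}^2\lesssim2^j\log^2(2N)/N$.
\item[(iii)] If $1<a<3/2$, then $\sigma_{j,N}^2\lesssim2^jx_j^{3/a-2}/N$. If $a=1$, then $\sigma_{j,N}^2\lesssim2^jx_j\log^2(2N)/N$.
\item[(iv)] If $a<1$, then $e_{j,N}^2\lesssim2^{3j}\big(x_j/(4^jN)\big)^{2a/(1+a)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under (\ref{Tb}), inequality (\ref{z}) gives $\sqrt k\,z_{j,k}\lesssim2^{j/2}k^{(1-a/b)/2}$. With (\ref{sig}), this proves the bounds on $\sigma_{j,N}$ in (i) and (ii). For $a>b$, the resulting bounds on the terms of (\ref{w}) increase geometrically up to $k=2^{jb/(2a)}$ and then decrease geometrically. Their sum is at most $L2^{j/4+jb/(4a)}$, which completes (i).

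For (iii), use (\ref{z}) with $b=3/2$:
$$\sqrt k\,z_{j,k}\lesssim2^{j/2}\min\big\{k^{1/2-a/3},\ x_j^{1/2}k^{(1-a)/2}\big\}.$$
If $1<a<3/2$, the first expression increases, the second decreases, and they meet at $k=x_j^{3/a}$. The dyadic sum is thus at most $L2^{j/2}x_j^{3/(2a)-1}$. If $a=1$, each term is at most $L(2^jx_j)^{1/2}$. In both cases the term $2^{j/2}$ in (\ref{sig}) is absorbed, because $x_j\ge1/2$.

For (iv), (\ref{z}) and (\ref{e}) give $e_{j,N}^2\lesssim2^jx_jq^{1-a}/N+2^{3j}q^{-2a}$. Choose $q^{1+a}\asymp4^jN/x_j$, which is possible because $x_j\le2^j$.
\end{proof}

\subsection{Concentration inequalities}
The proof of (\ref{momb}) is the argument of Lugosi \& Mendelson \cite{LM19}, applied to the coupled blocks.

\begin{lemma}\label{mom}
Let $B\le n/2$ be odd, let $N=\lfloor n/(2B)\rfloor$, and let $\bar W=B^{-1}\sum_\ell W_\ell$ with $W_\ell$ as in (\ref{coupling}). Then $\bar W\le1$ and $\E\bar W\le N^{-a}$. At each level with $B_j=B$, the variable
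$$Z_j=\big(\|\hat g_j-g_j\|-8L_02^{3j/2}\bar W\big)_+$$
satisfies, for $y>0$,
\begin{align}
\p(Z_j>2y)&\le(16e_{j,N}/y)^{B/4},\label{moma}\\
\p(Z_j>2y)&\le e^{-B/32}\qquad\text{if }y\ge8w_{j,N}+64\sigma_{j,N}/\sqrt B.\label{momb}
\end{align}
If $B\ge9$, then $\E Z_j^2\le Le_{j,N}^2$ with an absolute constant $L$.
\end{lemma}
\begin{proof}
We have $\|\hat g_j-g_j\|\le d_j(\hat g_j)+d_j(g_j)\le2d_j(g_j)$. Suppose $Z_j>2y$. Then there is a unit vector $t\in H_j$ such that, for more than half of the blocks,
$$(P^{(\ell)}-P)t>y+4L_02^{3j/2}\bar W .$$
At most a quarter of the blocks have $W_\ell>4\bar W$. Let $\xi_1,\dots,\xi_B$ be the independent copies of $\Pi_j(P_N-P)$ computed from the coupled blocks. By (\ref{wav}), $(P^{(\ell)}-P)t$ and $\langle\xi_\ell,t\rangle$ differ by at most $L_02^{3j/2}W_\ell$. Hence
\begin{equation}\label{count}
\langle\xi_\ell,t\rangle>y\quad\text{for at least }B/4\text{ indices }\ell .
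\end{equation}
In particular, $\|\xi_\ell\|>y$ for at least $B/4$ indices. By Markov's inequality and a union bound over subsets, this has probability at most $2^B(e_{j,N}/y)^{B/4}$. This is (\ref{moma}). Integrating it over $y\ge16e_{j,N}$ gives the moment bound.

For (\ref{momb}), let $\Gamma(v)=\min\{1,(2v/y-1)_+\}$ and
$$V=\sup_{t\in H_j,\ \|t\|\le1}\frac1B\sum_\ell\Gamma(\langle\xi_\ell,t\rangle).$$
The function $\Gamma$ is $(2/y)$-Lipschitz, and $\mathbf 1_{\{v>y\}}\le\Gamma(v)\le4v^2/y^2$. The symmetrization and contraction inequalities \cite[Chapter 11]{BLM} give, with independent random signs $\epsilon_\ell$,
$$\E V\le\frac{4w_{j,N}^2}{y^2}+\frac4{yB}\,\E\Big\|\sum_\ell\epsilon_\ell\xi_\ell\Big\|\le\frac{4w_{j,N}^2}{y^2}+\frac{4\sigma_{j,N}}{y\sqrt B}\le\frac18 .$$
Changing one $\xi_\ell$ changes $V$ by at most $1/B$. The bounded differences inequality \cite[Chapter 6]{BLM} gives $\p(V\ge\E V+v)\le e^{-2Bv^2}$. Since (\ref{count}) implies $V\ge1/4$, we conclude with $v=1/8$.
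\end{proof}

\subsection{Tools for the lower bounds}
For $k\ge1$ and $\pi\in[0,1]$, a \emph{$(k,\pi)$-chain} is the stationary Markov chain on $\{0,1\}$ which, at each step, keeps its value with probability $1-1/k$ and is otherwise redrawn from the Bernoulli law with mean $\pi$.

\begin{lemma}\label{chain}
Let $\chi_\nu=u_\nu\psi_{j_\nu,l_\nu}$, with $u_\nu>0$ and $j_\nu\ge1$, be finitely many functions. Assume that $h+\sum_\nu y_\nu\chi_\nu$ is a density on $[0,1]$ for every binary vector $y$. Let $Y^\nu$ be independent $(k_\nu,\pi_\nu)$-chains. Given the chains, draw the $X_i$ independently, with densities $h+\sum_\nu Y_i^\nu\chi_\nu$. Then $(X_i)$ is strictly stationary, its marginal density is $h+\sum_\nu\pi_\nu\chi_\nu$, and
$$\tau_i\le L\sum_\nu\pi_\nu u_\nu2^{-3j_\nu/2}e^{-i/k_\nu}.$$
\end{lemma}
\begin{proof}
Let $F_y$ be the distribution function associated with $y$. Write $X_i=F_{Y_i}^{-1}(V_i)$ with independent uniform variables $V_i$. Start chains $Y'$ from an independent copy of $Y_0$, and run them after time $0$ with the same redrawing times and values as $Y$. Put $X_i'=F_{Y_i'}^{-1}(V_i)$.

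The sequence $(X_i')_{i\ge1}$ is independent of $\F_0$ and has the law of $(X_i)_{i\ge1}$. Hence $\tau_i\le\sup_{i'\ge i}\E|X_{i'}-X'_{i'}|$. The primitive of $\psi_{j,l}$ has $L^1$ norm $L2^{-3j/2}$, so
$$\E|X_i-X_i'|=\E\|F_{Y_i}-F_{Y_i'}\|_1\le L\sum_\nu u_\nu2^{-3j_\nu/2}\,\p(Y_i^\nu\ne Y_i'^{\,\nu}).$$
The last probability is at most $2\pi_\nu(1-1/k_\nu)^i$.
\end{proof}

\begin{lemma}\label{two}
There is $c_1>0$ with the following property. Let $j\ge1$, and let $h$ be a density on $[0,1]$ with $h\ge u|\psi_j|$. Let $1\le k\le n$ and $0<\pi\le1/2$ satisfy
\begin{equation}\label{budget}
\pi u2^{-3j/2}\le c_1k^{-a}.
\end{equation}
Let $\p_p$ be the law built from $h$, $\chi=u\psi_j$ and one $(k,p)$-chain, and let $h_p=h+pu\psi_j$ be its marginal density. Then $\p_p$ satisfies [AR] for $p\le2\pi$ and for $p=1$. If $\pi\ge k/(2n)$, then for every estimator $\hat s$ there is $p\in[\pi,2\pi]$ such that
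$$\p_p\Big(\|\hat s-h_p\|^2\ge\frac{u^2\pi k}{32n}\Big)\ge\frac14 .$$
\end{lemma}
\begin{proof}
For $p\le2\pi$, [AR] follows from Lemma \ref{chain} and $k^{-a}e^{-i/k}\lesssim(1+i)^{-a}$. Under $\p_1$ the data are independent.

Let $\Delta=\sqrt{\pi k/(8n)}$, so that $\Delta\le\pi/2$. The parameter $p$ affects the sample only through $Y_1$ and the values redrawn at times $2,\dots,n$. The redrawing times do not depend on $p$, and the expected number of these Bernoulli variables is at most $1+n/k\le2n/k$. The Kullback--Leibler divergence between the laws of the sample under $\p_{\pi+\Delta}$ and $\p_\pi$ is therefore at most
$$\frac{2n}k\cdot\frac{\Delta^2}{\pi(1-\pi)}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two marginal densities are at distance $u\Delta$. Under one of the two laws, the error is thus at least $u\Delta/2$ with probability at least $1/4$.
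\end{proof}

The last lemma is the classical bound for independent data.

\begin{lemma}\label{iid}
Let $c_2>0$ be small enough and $m_0$ large enough, and let $m_0\le m\le J_n$. Consider i.i.d.\ samples from the densities $f+c_2n^{-1/2}\sum_ly_l\psi_{m,l}$, where $y_l\in\{0,1\}$ and the sum runs over the wavelets supported in $[1/4,3/4]$. For every estimator, one of these densities gives $\p(\|\hat s-s\|^2\ge c\,c_2^22^m/n)\ge1/4$.
\end{lemma}
\begin{proof}
These functions are densities because $2^m\le n$. By the Varshamov--Gilbert bound, at least $e^{c2^m}$ of them, including $f$, have pairwise squared distances at least $c\,c_2^22^m/n$. The divergence between the law of the sample under $s$ and under $f$ is at most $n\int(s-f)^2/f\le c_2^22^m$. Fano's inequality concludes; see \cite[Chapter 2]{Ts09}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADD} S.~Ammous, J.~Dedecker and C.~Duval. Adaptive directional estimator of the density in $\R^d$ for independent and mixing sequences. arXiv:2305.13572.
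\bibitem{BM97} L.~Birg\'e and P.~Massart. From model selection to adaptive estimation. In \emph{Festschrift for Lucien Le Cam}, 55--87. Springer, 1997.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CDM} E.~Caron, J.~Dedecker and B.~Michel. Gaussian linear model selection in a dependent context. arXiv:2005.01058.
\bibitem{CM02} F.~Comte and F.~Merlev\`ede. Adaptive estimation of the stationary density of discrete and continuous time mixing processes. \emph{ESAIM Probab. Stat.}, 6:211--238, 2002.
\bibitem{DM17} J.~Dedecker and F.~Merlev\`ede. Density estimation for $\tilde\beta$-dependent sequences. \emph{Electron. J. Stat.}, 11:981--1021, 2017.
\bibitem{DP05} J.~Dedecker and C.~Prieur. New dependence coefficients. Examples and applications to statistics. \emph{Probab. Theory Related Fields}, 132:203--236, 2005.
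\bibitem{Do95} D.~L. Donoho. De-noising by soft-thresholding. \emph{IEEE Trans. Inform. Theory}, 41:613--627, 1995.
\bibitem{GW10} I.~Gannaz and O.~Wintenberger. Adaptive density estimation under weak dependence. \emph{ESAIM Probab. Stat.}, 14:151--172, 2010.
\bibitem{KPT} G.~Kerkyacharian, D.~Picard and K.~Tribouley. $L^p$ adaptive density estimation. \emph{Bernoulli}, 2:229--247, 1996.
\bibitem{Le09} M.~Lerasle. Adaptive density estimation of stationary $\beta$-mixing and $\tau$-mixing processes. \emph{Math. Methods Statist.}, 18:59--83, 2009. arXiv:0909.0999.
\bibitem{Le11} M.~Lerasle. Optimal model selection for density estimation of stationary data under various mixing conditions. \emph{Ann. Statist.}, 39:1852--1877, 2011.
\bibitem{LO11} M.~Lerasle and R.~I. Oliveira. Robust empirical mean estimators. arXiv:1112.3914.
\bibitem{LM19} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 47:783--794, 2019.
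\bibitem{PU05} M.~Peligrad and S.~Utev. A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.}, 33:798--815, 2005.
\bibitem{Sp96} V.~Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.}, 24:2477--2498, 1996.
\bibitem{Ts09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
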